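\documentclass[journal,twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Sph}{\mathbb{S}^{2}}
\newcommand{\Grid}{\mathbb{S}_{L}^{2}}
\newcommand{\SRF}{\mathrm{SRF}}

\begin{document}

\title{An Elementary Proof of Stable Recovery of\\
Positive Signals on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of a theorem of Bendory
and Eldar: a positive signal on the sphere with Rayleigh-regular support
is stably recovered from its low-degree spherical harmonic coefficients
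by a convex program. The known proof rests on a dual polynomial obtained
by Hermite interpolation and estimates of kernel derivatives up to third
order. We replace it by one formula in Lagrange polynomials, whose
quadratic growth follows from $1-S+S^{2}\geq3/4$. No derivative is
estimated, and all constants are explicit.
\end{abstract}

\section{Introduction}

Positive combinations of Diracs on the sphere describe quantities that
are concentrated in a few directions, such as fiber orientations in
diffusion MRI. Typically only their low-degree spherical harmonic
coefficients are observed, and these are noisy. Bendory and Eldar
\cite{BE} proved that a convex feasibility problem recovers such a
signal on a fine grid. If the support splits into $r$ well-separated
sets, the noise is amplified at most by a multiple of the $2r$th power
of the super-resolution factor.

Their argument has two parts. The first is a short reduction, due to
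Morgenshtern and Cand\`es \cite{MC}, to the case of one separated set.
The second, which carries the difficulty, is the existence of a bounded
low-degree polynomial that vanishes on a separated set and grows
quadratically away from it. For this, \cite{BE} appeals to the
construction of Bendory, Dekel and Feuer \cite{BDF}, which adapts the
method of Cand\`es and Fernandez-Granda \cite{CFG} to the sphere. There
one prescribes values and gradients at the nodes, bounds three orders of
rotational derivatives of a localized kernel, sums these bounds over
rings of nodes, and inverts a $3\times3$ block matrix by Schur
complements. A Hessian estimate near the nodes and a separate estimate
far from them finish the construction. Filbir, Schr\"oder and Veselovska
\cite{FSV} carry out the same scheme with the Jackson kernel and
explicit constants.

A different approach was taken by Kunis, M\"oller and von der Ohe
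\cite[Cor.~3.15]{KMO}. They showed that interpolation of values alone
yields a sum of squares that vanishes exactly on a separated subset of
the sphere. This is the earlier idea closest to ours. It gives
uniqueness for noiseless data, but it comes without the growth estimate
that stability requires. Pointwise estimates for the analogous
polynomial on the torus appear in \cite{CHKW}.

We keep the reduction of \cite{MC} and replace the second part. For a
single node, the Fej\'er kernel gives a suitable polynomial at once. We
glue these one-node polynomials together using squares of Lagrange
polynomials; see (\ref{eq:q}). Every term is nonnegative, so there is no
cancellation to control, and one inequality covers the whole sphere. The
Lagrange polynomials only have to be bounded. We obtain them by
inverting a stochastic matrix with a dominant diagonal, which also
removes the need to count nodes in rings.

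Section \ref{sec:model} fixes the model, Section \ref{sec:main} states
the theorem, and Section \ref{sec:proof} contains the entire proof.
Section \ref{sec:examples} discusses the hypotheses through two
examples, and Section \ref{sec:conclusion} closes the letter.

\section{Problem Formulation and Background}\label{sec:model}

We work in the setting of \cite{BE}. The geodesic distance on $\Sph$ is
$\rho(x,y):=\arccos(x\cdot y)$, and $\rho(x,\Xi)$ denotes the distance
from $x$ to a set $\Xi$. The spherical harmonics $Y_{n,k}$ with
$|k|\leq n\leq N$ span a space $V_{N}$, which consists of the
restrictions to $\Sph$ of all polynomials on $\mathbb{R}^{3}$ of degree
at most $N$.

A grid $\Grid$ is any subset of $\Sph$ whose points are at mutual
distance at least $1/L$. Signals are real functions on the grid, and
$\langle p,g\rangle:=\sum_{x\in\Grid}p(x)g[x]$. The super-resolution
factor is $\SRF:=L/N$.

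An unknown signal $f\geq0$ is observed through
\begin{equation}
s=P_{N}f+z,\qquad\|z\|_{\ell_{1}}\leq\delta,\label{eq:meas}
\end{equation}
where $P_{N}$ is the orthogonal projection onto $V_{N}$ and $z$ is the
noise, written $F_{N}^{*}\eta$ in \cite{BE}. Since $g$ and $P_{N}g$ have
the same inner product with each element of $V_{N}$, every signal $g$
and every real $p\in V_{N}$ satisfy
\begin{equation}
|\langle p,g\rangle|\leq\max_{\Sph}|p|\cdot\|P_{N}g\|_{\ell_{1}}.
\label{eq:dual}
\end{equation}
This is the only property of $P_{N}$ that we use. It holds when $P_{N}g$
is regarded as a vector on the grid, projected onto the restrictions of
$V_{N}$. It also holds when $P_{N}g$ is regarded as the truncated
spherical harmonic expansion of $g$, with the norm taken to be the
integral of the absolute value. The proof therefore covers both
conventions.

\begin{defn}
A subset of $\Sph$ is \emph{$\Delta$-separated} if any two distinct
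points of it are at distance at least $\Delta$.
\end{defn}

\begin{rem}\label{rem:nu}
The separation required in \cite{BE} is expressed through an absolute
constant $\nu$. This constant comes from \cite{BDF}, where it is taken
sufficiently large and is not computed. The value $2\pi$ mentioned in
\cite{BE} is an empirical one; see Example \ref{ex:nu}.
\end{rem}

\section{Main result}\label{sec:main}

Rayleigh regularity allows up to $r$ Diracs to cluster together.

\begin{defn}[\cite{MC,BE}]
The class $\mathcal{R}_{+}(\mu,r;N,L)$ consists of the nonnegative
signals on $\Grid$ whose support is a disjoint union of $r$ sets, each
of which is $(\mu/N)$-separated.
\end{defn}

The signal is estimated by any solution of the convex problem
\begin{equation}
\text{find } g\geq0\text{ on }\Grid\quad\text{with}\quad
\|s-P_{N}g\|_{\ell_{1}}\leq\delta.\label{eq:cvx}
\end{equation}

\begin{thm}\label{thm:main}
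Put $\nu=16\pi$ and $C_{1}=10^{-5}$. Let $1\leq r\leq N$ and
$\SRF\geq1$. If $f\in\mathcal{R}_{+}(\nu r,r;N,L)$ is observed through
(\ref{eq:meas}), then every solution $\hat{f}$ of (\ref{eq:cvx}) obeys
\[
\|\hat{f}-f\|_{\ell_{1}}\leq4C_{1}^{-r}r^{2r}\SRF^{2r}\delta.
\]
\end{thm}

\begin{cor}
If $\delta=0$, then $f$ is the only solution of (\ref{eq:cvx}).
\end{cor}

This is the main theorem of \cite{BE}, with explicit values for $\nu$,
$C_{1}$ and the threshold on $\SRF$. The condition $r\leq N$ is implicit
there, since that proof uses polynomials of sufficiently large degree
$N/r$. Example \ref{ex:r} shows that it cannot be dropped.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The theorem follows from the next lemma by the product argument of
\cite{MC}, as in \cite{BE}. We give that deduction first and then prove
the lemma.

\begin{lem}\label{lem:q}
Let $D\geq1$ be a real number and let $\Xi\subset\Sph$ be
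$(16\pi/D)$-separated. There is a polynomial $q$ of degree at most $D$
that vanishes on $\Xi$ and satisfies
\[
C_{1}\min\{1,D\rho(x,\Xi)\}^{2}\leq q(x)\leq1,\qquad x\in\Sph.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h:=\hat{f}-f$. By (\ref{eq:meas}) and (\ref{eq:cvx}),
$\|P_{N}h\|_{\ell_{1}}\leq2\delta$. Because $\hat{f}\geq0$, the set
$\mathcal{H}$ on which $h<0$ lies in the support of $f$. It is therefore
a union of $r$ sets that are $(16\pi r/N)$-separated. Apply Lemma
\ref{lem:q} to each of them with $D=N/r$, and let $Q\in V_{N}$ be the
product of the $r$ resulting polynomials.

We have $0\leq Q\leq1$ on $\Sph$ and $Q=0$ on $\mathcal{H}$. Every other
grid point is at distance at least $1/L$ from $\mathcal{H}$, and
$D/L=(r\,\SRF)^{-1}\leq1$. Hence
\[
Q\geq2\alpha:=C_{1}^{r}(r\,\SRF)^{-2r}
\quad\text{on }\Grid\setminus\mathcal{H}.
\]
It follows that $(Q-\alpha)h\geq\alpha|h|$ on the whole grid. Since
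$|Q-\alpha|\leq1$, inequality (\ref{eq:dual}) gives
\[
\alpha\|h\|_{\ell_{1}}\leq\langle Q-\alpha,h\rangle\leq2\delta,
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:q}]
For empty $\Xi$ take $q=1$. Otherwise write $\Xi=\{\xi_{j}\}$ and put
$m:=\lfloor D/8\rfloor+1$. Then $m>D/8$, so $\Xi$ is
$(2\pi/m)$-separated.

\emph{Step 1: The Fej\'er kernel.}
For $x,y\in\Sph$ at distance $\theta$, let
\[
v=v(x,y):=\frac{m^{2}}{2}(1-x\cdot y)=m^{2}\sin^{2}\frac{\theta}{2}.
\]
The Fej\'er kernel
\[
K(v):=\frac{1}{m^{2}}\sum_{a,b=1}^{m}\cos\bigl((a-b)\theta\bigr)
=\frac{\sin^{2}(m\theta/2)}{v}
\]
is a polynomial of degree $m-1$ in $\cos\theta$, and hence in $v$. For
$0\leq v\leq m^{2}$,
\begin{equation}
0\leq K\leq1,\qquad vK\leq1,\qquad K\geq1-v/3.\label{eq:K}
\end{equation}
The first two bounds are read off from the two expressions for $K$. The
third follows from
$1-\cos k\theta=2\sin^{2}(k\theta/2)\leq2k^{2}v/m^{2}$ for integers $k$,
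together with $\sum_{a,b}(a-b)^{2}=m^{2}(m^{2}-1)/6$.

\emph{Step 2: Lagrange polynomials.}
We find real polynomials $p_{j}$ of degree at most $2(m-1)$ with
\begin{equation}
p_{j}(\xi_{i})=\begin{cases}1,&i=j,\\0,&i\neq j,\end{cases}
\qquad S:=\sum_{j}p_{j}^{2}\leq10\ \text{ on }\Sph.\label{eq:p}
\end{equation}
If $m=1$, then $\Xi$ is a single point and $p_{1}=1$ works. Let
$m\geq2$. Partition $\Sph$ into cells $A_{j}$ by assigning each point to
its nearest node, with ties going to the smallest index, and set
\[
b_{j}(x):=\frac{\int_{A_{j}}K(v(x,y))^{2}\,dy}
{\int_{\Sph}K(v(x,y))^{2}\,dy}.
\]
The denominator does not depend on $x$. Thus the $b_{j}$ are polynomials
of degree at most $2(m-1)$, they are nonnegative, and they sum to $1$.

A point $y\notin A_{i}$ is at distance at least $\pi/m$ from $\xi_{i}$,
so $v(\xi_{i},y)\geq m^{2}\sin^{2}(\pi/2m)\geq2$; the middle expression
increases with $m$ and equals $2$ at $m=2$. Moreover, when $y$ is
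uniformly distributed on $\Sph$, the height $\xi_{i}\cdot y$ is uniform
on $[-1,1]$, and so $v$ is uniform on $[0,m^{2}]$. By (\ref{eq:K}),
\begin{align*}
\int_{2}^{m^{2}}K^{2}\,dv&\leq\int_{2}^{\infty}\frac{dv}{v^{2}}
=\frac{1}{2},\\
\int_{0}^{2}K^{2}\,dv&\geq\int_{0}^{2}\Bigl(1-\frac{v}{3}\Bigr)^{2}dv
=\frac{26}{27}.
\end{align*}
Consequently,
\[
1-b_{i}(\xi_{i})\leq\frac{1/2}{1/2+26/27}=\frac{27}{79}.
\]
The matrix $B$ with entries $B_{ij}:=b_{j}(\xi_{i})\geq0$ has row sums
$1$, so $\|I-B\|\leq54/79$ in the maximum absolute row sum norm. By the
Neumann series, $B$ is invertible and
$\|B^{-1}\|\leq79/25<\sqrt{10}$. Define the row vector
\[
\bigl(p_{j}(x)\bigr)_{j}:=\bigl(b_{j}(x)\bigr)_{j}\,B^{-1}.
\]
At $x=\xi_{i}$ it is the $i$th row of $BB^{-1}=I$. At every $x$ it is a
convex combination of the rows of $B^{-1}$, so
$\sum_{j}|p_{j}(x)|\leq\sqrt{10}$. This proves (\ref{eq:p}).

\emph{Step 3: Gluing.}
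Let $W(v):=1-K(v)+vK(v)$. By (\ref{eq:K}), $W(0)=0$ and $W\leq2$. Also
$W(v)\geq\min\{1,v\}$, because $W(v)$ is a convex combination of $1$ and
$v$. Define
\begin{equation}
\boxed{\;101\,q(x):=\bigl(1-S(x)\bigr)^{2}
+\sum_{j}p_{j}(x)^{2}\,W\bigl(v(x,\xi_{j})\bigr).\;}\label{eq:q}
\end{equation}
The two terms have degrees at most $8(m-1)$ and $5m-4$. So $q$ has
degree at most $1$ if $m=1$ and at most $8(m-1)$ if $m\geq2$; in both
cases this is at most $D$.

At a node $\xi_{i}$ we have $S=1$, the $i$th summand vanishes because
$W(0)=0$, and the other summands vanish by (\ref{eq:p}). Hence
$q(\xi_{i})=0$. At every point of the sphere,
\[
101\,q\leq(1-S)^{2}+2S=1+S^{2}\leq101.
\]
For the lower bound, fix $x$ and let
$t:=\min\{1,\min_{j}v(x,\xi_{j})\}$. Each factor $W$ in (\ref{eq:q}) is
at least $t$, and $t\leq1$. Therefore
\[
101\,q\geq(1-S)^{2}+tS\geq t\,(1-S+S^{2})\geq\frac{3t}{4}.
\]
Finally, $v\geq(m\theta/\pi)^{2}\geq(8\pi)^{-2}(D\theta)^{2}$, so
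\[
q(x)\geq\frac{3}{404\,(8\pi)^{2}}\min\{1,D\rho(x,\Xi)\}^{2}.
\]
The constant on the right exceeds $10^{-5}$.
\end{proof}

\begin{rem}
Bounded interpolation at separated points of the sphere is well known.
See \cite{Kunis} for stability estimates, and \cite{MP} for a better
separation constant obtained by Ingham's method. Step 2 is a direct
proof of the case needed here. The kernel $K^{2}$ is Jackson's, and the
use of squared Lagrange polynomials is familiar from Hermite--Fej\'er
interpolation. We have not found formula (\ref{eq:q}) in the literature.
\end{rem}

\section{Examples}\label{sec:examples}

The two examples below concern the hypotheses of Theorem \ref{thm:main}
and play no part in its proof. Each gives two different positive signals
with the same noiseless measurements. For every large $L$ there is a
grid $\Grid$ containing both supports, and on such a grid no error bound
proportional to $\delta$ can hold.

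\begin{example}[$r\leq N$ is necessary]\label{ex:r}
Let $r>N$, and split the vertices of a regular $2r$-gon on the equator
into two regular $r$-gons. Each is a union of $r$ singletons, so placing
unit masses on it gives a signal in $\mathcal{R}_{+}(\mu,r;N,L)$ for
every $\mu$. On the equator, an element of $V_{N}$ is a trigonometric
polynomial of degree less than $r$. Its sums over the two $r$-gons
therefore agree.
\end{example}

\begin{example}[$\nu=2\pi$ is too small]\label{ex:nu}
As $M\to\infty$, the largest possible separation of $M$ points on $\Sph$
is asymptotic to $(8\pi/(\sqrt{3}M))^{1/2}$ \cite{HW}. For
$M=\lfloor(N+1)^{2}/3\rfloor+1$ and large $N$, this exceeds $6.5/N$.
Hence the choices of $M$ positive weights and $M$ locations at mutual
distance greater than $2\pi/N$ form a nonempty open set of dimension
$3M$. Take a ball in it so small that different points give different
signals. The measurements map this ball continuously to a real space of
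dimension $(N+1)^{2}<3M$. By invariance of domain, the map is not
injective. Thus the empirical value in Remark \ref{rem:nu} cannot serve
for all grids and supports, even when $r=1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived the stability theorem of \cite{BE} from three
inequalities for the Fej\'er kernel, one Neumann series and formula
(\ref{eq:q}). The argument applies to all $N\geq r$ and all
$\SRF\geq1$.

The constants were chosen to keep the proof short, and we have not
determined the smallest admissible $\nu$. The construction also uses
positivity in an essential way: it produces a polynomial with prescribed
zeros, and not the sign-interpolating polynomials that \cite{BDF,FSV}
need for signals with general coefficients.

\end{document}
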